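# Counting the functions of quantized neural networks with an arbitrary continuous activation

Claude

*Autonomous unpublished manuscript*

## Abstract

A family of quantized networks degenerates if the logarithm of the number of functions it realizes grows more slowly than the logarithm of the number of networks. We decide when this happens as the width $W$ grows, for every continuous activation, every fixed depth $L$ and every fixed input dimension $d\ge4$. Parameters come from a symmetric alphabet of $q$ numbers containing $0$ and $\pm1$. Depths two and three always degenerate. From depth four on, degeneration occurs if and only if the activation is a polynomial. For $d\ge13$ and $L\ge4$, every continuous non-polynomial activation gives the same logarithmic count, $(L-3)W^2\log q+O(W^{3/2})$. For $d=W$ and a continuous activation that is a polynomial on no interval, permutations of neurons account for the whole reduction in the count, up to a factor $e^{O(W)}$. With one input, the dichotomy at depth four fails along a sequence of widths, but we prove quadratic growth from depth 36 on for every real-analytic non-polynomial activation.

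## 1 Notation

We write $\#A$ for the cardinality of $A$, and $\Delta_hg(y)=g(y+h)-g(y)$. The constants in $O$, $\Omega$ and $\Theta$ may depend on the activation, the alphabet and the depth. They may also depend on the input dimension when that is fixed.

### 1.1 Neural networks

**Definition 1** (Network). A network of input dimension $d$, depth $L\ge2$ and width $W$ is a list $\Phi=(A_1,b_1,\dots,A_L,b_L)$ of weight matrices and bias vectors with layout $(d,W,\dots,W,1)$. Its connectivity is the number of its nonzero parameters.

**Definition 2** (Realization). Given $\rho:\mathbb R\to\mathbb R$, put $h^0=x$ and $h^\ell=\rho(A_\ell h^{\ell-1}+b_\ell)$ for $1\le\ell<L$, with $\rho$ applied to each coordinate. The realization of $\Phi$ is $\langle\Phi\rangle^\rho(x)=A_Lh^{L-1}+b_L$.

Thus depth $L$ means $L-1$ hidden layers. Narrower networks are included by setting weights to zero.

## 2 Introduction

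How many of a network's bits are visible in the function it computes? One way to find out is to describe all pairs of networks with the same realization. For tanh this was done by Sussmann [2] with one hidden layer, and by Fefferman [3] for generic deep networks. Vlačić and Bölcskei removed the genericity assumption for a family of sigmoidal activations [4] and for activations of tanh type [5]. For ReLU there are open sets of identifiable parameters [6, 7], and a logical description of equivalent networks [8].

These arguments use special properties of the activation, such as its complex poles or its linear pieces. Different activations do satisfy different identities. For example,

$$\rho(x)-\rho(-x)=x$$

holds for ReLU and softplus, but not for tanh. An arbitrary continuous function may satisfy many further identities. Statements about generic parameters also give no information on a finite alphabet.

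Milanta [1] proposed counting functions instead. For quantized ReLU networks with one input, he found that the logarithm of the count has order $\log W$ at depth two, $W\log W$ at depth three and $W^2$ from depth five on. For the activations of [4], he deduced order $W^2$ from depth four on by applying their uniqueness theorem. This is the closest earlier work. Ou and Bölcskei [9] give related bounds on covering numbers of quantized ReLU networks.

We show that, with a few more inputs, the count can be determined without knowing the identities of the activation. It depends only on whether the activation is a polynomial. This is the condition that governs universal approximation with real weights [10]. That theory takes limits of weights, which a finite alphabet does not allow. Our arguments use exact finite differences in the inputs.

## 3 Problem

Fix a finite set $Q\subset\mathbb R$ with $Q=-Q$ and $0,\pm1\in Q$, and put $q=\#Q$. Examples are the ternary alphabet and the fixed-point alphabets of [1].

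**Definition 3** (Families). Let $\mathcal N(d,L,W)$ be the set of networks of Definition 1 with all parameters in $Q$, and let

$$\mathcal F_\rho(d,L,W)=\{\langle\Phi\rangle^\rho:\Phi\in\mathcal N(d,L,W)\}.$$

Let $\mathcal F_\rho(d;M)$ be the set of realizations of such networks of any depth and width with connectivity at most $M$.

We say that there is *degeneration* if $\log\#\mathcal F_\rho=o(\log\#\mathcal N)$ as $W\to\infty$. For fixed $d$ and $L$,

$$\log\#\mathcal N(d,L,W)=(L-2)W^2\log q+O(W).$$

We ask which activations degenerate, and how much information the others lose.

## 4 Main result

Throughout, $\rho$ is continuous. All proofs are in the appendices.

### 4.1 Fixing the depth

**Theorem 1** (Scaling of width). *Fix $d\ge4$ and $L\ge2$. As $W\to\infty$:*

| | $\log\#\mathcal N$ | $\log\#\mathcal F_\rho$, $\rho$ not a polynomial | $\log\#\mathcal F_\rho$, $\rho$ a polynomial |
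|---|---|---|---|
| $L=2$ | $\Theta(W)$ | $\Theta(\log W)$ | $O(\log W)$ |
| $L=3$ | $\Theta(W^2)$ | $\Theta(W\log W)$ | $O(\log W)$ |
| $L\ge4$ | $\Theta(W^2)$ | $\Theta(W^2)$ | $O(\log W)$ |

*If $d\ge13$, $L\ge4$ and $\rho$ is not a polynomial, then*

$$\log\#\mathcal F_\rho(d,L,W)=(L-3)W^2\log q+O(W^{3/2}).$$

In the last case the loss is, to leading order, exactly one weight matrix. The lower bound comes from a uniqueness theorem that needs no smoothness and no genericity.

**Theorem 2** (Uniqueness). *Fix $d\ge13$ and $L\ge4$, and suppose $\rho$ is not a polynomial. For large $W$ there are $n=W-O(\sqrt W)$ and an $n\times n$ block in each of $A_3,\dots,A_{L-1}$ with the following property. All parameters outside the blocks can be fixed to values in $\{0,\pm1\}$ so that the realization determines the blocks among all real matrices with zero row sums.*

### 4.2 Scaling the input dimension

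The lost matrix is recovered when the input dimension grows logarithmically. We can then compare the remaining loss with the $(W!)^{L-1}$ permutations of hidden neurons.

**Theorem 3** (Scaling of input dimension). *Fix $L\ge2$ and suppose $\rho$ is not a polynomial.*

*(a) There is $C=C(L)$ such that, uniformly for $C\log W\le d\le W$,*

$$\log\#\mathcal N(d,L,W)-\log\#\mathcal F_\rho(d,L,W)=\Theta(W\log W).$$

*(b) If $\rho$ is a polynomial on no interval, then*

$$\#\mathcal F_\rho(W,L,W)=\frac{\#\mathcal N(W,L,W)}{(W!)^{L-1}}\,e^{O(W)}.$$

Part (b) covers GELU, SiLU, softplus and sine, as well as continuous nowhere differentiable activations.

### 4.3 Scaling with the connectivity

The ReLU result of [1] for sparse networks also extends.

**Theorem 4** (Scaling of connectivity). *Fix $d\ge6$. If $\rho$ is not a polynomial, then $\log\#\mathcal F_\rho(d;M)\in\Theta(M\log M)$.*

### 4.4 Counting classifiers

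Distinct functions may have the same sign everywhere. The dichotomy nevertheless persists for classifiers. Earlier bounds on the VC dimension treat, for instance, piecewise linear activations with real weights [11] and threshold units with binary weights [12].

**Theorem 5** (VC dimension). *Fix $d\ge33$ and $L\ge5$. The sets $\{f>0\}$ with $f\in\mathcal F_\rho(d,L,W)$ have VC dimension $O(\log W)$ if $\rho$ is a polynomial, and $\Theta(W^2)$ otherwise.*

### 4.5 One input

Theorem 1 needs some assumption on $d$. Local smoothness and extra depth can replace that assumption.

**Theorem 6** (One input).

*(a) Let $Q=\{0,\pm1\}$. There is a bounded, nondecreasing, nonconstant continuous $\rho$ such that $\log\#\mathcal F_\rho(1,4,W)\le W^{3/2+o(1)}$ along a sequence of widths tending to infinity.*

*(b) Suppose $\rho$ is $C^\infty$ near a point of $Q$, and its Taylor series there has infinitely many nonzero terms. Then $\log\#\mathcal F_\rho(d,L,W)\in\Theta(W^2)$ for all fixed $d\ge1$ and $L\ge36$.*

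Part (b) applies to every real-analytic non-polynomial activation, and to ELU and softsign.

## 5 Conclusion

With at least four inputs and depth at least four, polynomials are the only continuous activations that degenerate. With at least thirteen inputs, the other continuous activations all give the same count to leading order.

We have not optimized the numerical thresholds. For $d\le3$, we do not know whether every continuous non-polynomial activation gives order $W^2$ at some fixed depth. Our results concern exact equality of functions. They give no lower bound on distances between functions, and hence no approximation rates.

## Bibliography

[1] M. Milanta, "Degeneration phenomenon for quantized neural networks," Chair for Mathematical Information Science, ETH Zurich.

[2] H. Sussmann, "Uniqueness of the weights for minimal feedforward nets with a given input-output map," *Neural Networks*, 1992.

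[3] C. Fefferman, "Reconstructing a neural net from its output," *Rev. Mat. Iberoamericana*, 1994.

[4] V. Vlačić and H. Bölcskei, "Neural network identifiability for a family of sigmoidal nonlinearities," *Constr. Approx.*, 2022.

[5] V. Vlačić and H. Bölcskei, "Affine symmetries and neural network identifiability," *Adv. Math.*, 2021.

[6] J. E. Grigsby, K. Lindsey, and D. Rolnick, "Hidden symmetries of ReLU networks," ICML, 2023.

[7] M. Grillo and G. Montúfar, "Most ReLU networks admit identifiable parameters," arXiv:2605.03601, 2026.

[8] Y. Zhang and H. Bölcskei, "Complete identification of deep ReLU networks through Łukasiewicz logic," arXiv:2602.00266, 2026.

[9] W. Ou and H. Bölcskei, "Covering numbers for deep ReLU networks with applications to function approximation and nonparametric regression," arXiv:2410.06378, 2024.

[10] M. Leshno, V. Lin, A. Pinkus, and S. Schocken, "Multilayer feedforward networks with a nonpolynomial activation function can approximate any function," *Neural Networks*, 1993.

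[11] P. Bartlett, N. Harvey, C. Liaw, and A. Mehrabian, "Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks," *JMLR*, 2019.

[12] S. Mertens and A. Engel, "Vapnik-Chervonenkis dimension of neural networks with binary weights," *Phys. Rev. E*, 1997.

[13] A. Pinkus, *Ridge Functions*, Cambridge University Press, 2015.

[14] M. Katz, *Questions of Uniqueness and Resolution in Reconstruction from Projections*, Springer, 1978.

[15] A. Alpers and D. Larman, "The smallest sets of points not determined by their X-rays," *Bull. London Math. Soc.*, 2015.

[16] A. Odlyzko, "On subspaces spanned by random selections of ±1 vectors," *J. Combin. Theory A*, 1988.

## A Tools

Unless stated otherwise, $\rho$ is now not a polynomial. A function that is locally a polynomial at every point of $\mathbb R$ is a polynomial. We can therefore fix a point $\xi$ such that $\rho$ is a polynomial on no neighborhood of $\xi$.

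### A.1 Finite differences

We use Fréchet's classical criterion. If $g$ is continuous and $\Delta_h^mg=0$ on a fixed open interval for all small $h$ of one sign, then $g$ is a polynomial of degree less than $m$ there. To see this, mollify $g$, divide by $h^m$ and let $h\to0$.

The next lemma is also classical; see [13].

**Lemma 1.** *Let $U\subset\mathbb R^k$ be open and convex. Let $a_1,\dots,a_m$ be nonzero and pairwise non-parallel, and let $g_1,\dots,g_m$ be continuous. If $\sum_ig_i(a_i\cdot t)$ is constant on $U$, then each $g_i$ is a polynomial of degree less than $m$ on $a_i\cdot U$.*

*Proof.* Fix $i$. Choose vectors $v_1,\dots,v_m$ with $a_i\cdot v_j=1$ for all $j$, and $a_j\cdot v_j=0$ for $j\ne i$. Taking differences along $hv_1,\dots,hv_m$ removes the constant and all summands except the $i$-th. Hence $\Delta_h^mg_i=0$ near any given point of $a_i\cdot U$, for all small $h$. □

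**Lemma 2.** *Let $g$ be continuous, $m\ge0$ and $\kappa\in\mathbb R$. Let $f,\tilde f$ be continuous near a point $p_0$ of a product of intervals. Suppose that for all $p$ near $p_0$,*

$$y\mapsto g(y+f(p))-g(y+\tilde f(p))-\kappa$$

*is a polynomial of degree less than $m$ (zero if $m=0$) on a fixed neighborhood of $y_0$. If $g$ is not a polynomial of degree at most $m$ near $y_0+f(p_0)$, then $f-\tilde f$ is constant near $p_0$.*

*Proof.* Put $\delta=f-\tilde f$. For $p$ near $p_0$, the function $g(z+\delta(p))-g(z)-\kappa$ is a polynomial of degree less than $m$ on a fixed neighborhood of $y_0+\tilde f(p_0)$. Subtract the same function for $p_0$. This shows that $\Delta_hg$, with $h=\delta(p)-\delta(p_0)$, is such a polynomial on a fixed neighborhood of $y_0+f(p_0)$.

If $\delta$ is not constant near $p_0$, then $h$ takes all small values of one sign. For these values $\Delta_h^{m+1}g=0$ near $y_0+f(p_0)$, and Fréchet's criterion gives a contradiction. □

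A *tag* is a vector in $\mathbb Z^k$ with first coordinate $1$. Distinct tags are not parallel. Write $\bar\xi=(\xi,0,\dots,0)$. Neighborhoods of $\bar\xi$ are always taken in $\mathbb R\times[0,\infty)^{k-1}$.

**Lemma 3.** *Let $a_1,\dots,a_n$ be distinct tags.*

*(a) The functions $\rho(a_i\cdot t)$ are linearly independent on every neighborhood of $\bar\xi$.*

*(b) Let $\varepsilon_i\ne0$, and let $f_i,\tilde f_i$ be continuous on a product of intervals and vanish at $p_0$. Suppose that*

$$\sum_i\varepsilon_i\big[\rho(a_i\cdot t+f_i(p))-\rho(a_i\cdot t+\tilde f_i(p))\big]$$

*does not depend on $t$ for $(p,t)$ near $(p_0,\bar\xi)$. Then $f_i=\tilde f_i$ near $p_0$ for every $i$.*

*Proof.* For $U=(\xi-\eta,\xi+\eta)\times(0,\eta)^{k-1}$, every interval $a_i\cdot U$ contains $(\xi-\eta,\xi+\eta)$. Lemma 1 gives (a). Lemma 1 followed by Lemma 2, with $g=\rho$ and $y_0=\xi$, gives (b). □

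### A.2 Signals

Our networks contain auxiliary neurons, which read only inputs and other auxiliary neurons. A *signal of level* $\ell\ge1$ is an integer combination of outputs of auxiliary neurons in layer $\ell$.

An integer weight $K$ leaving a hidden neuron can be implemented with weights in $\{0,\pm1\}$ by making $|K|$ copies of that neuron. All neurons of the next layer can share these copies.

Regard a signal as a function of one input $x$, with the others fixed. We call it *live* if it is nonconstant and vanishes at $x=0$. Its range is then a nondegenerate interval containing $0$. We use three facts.

- **(S1)** The signal $c_1(x)=\rho(x)-\rho(0)$ is live.
- **(S2)** If $z$ is live, then $z$ or $-z$ covers an interval $[0,\eta]$. For any $y\in\mathbb R$ and $b\in\{0,1\}\setminus\{y\}$, there is an integer $K$ such that $b+Kz$ covers a neighborhood of $y$.
- **(S3)** If $z$ is live, so is $c_1(Kz)$ for a suitable integer $K$: let $Kz$ reach a point where $c_1\ne0$. This signal is one level higher and vanishes wherever $z$ does.

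By (S3) we can fix a live signal $c_\ell(x)$ of each level $\ell$. We also put $c_0(x)=x$.

### A.3 Switches

We need signals that can be turned off exactly. The arrays below are switching components in the sense of discrete tomography. Step 1 is Katz's criterion [14], and counting arguments for small switching components appear in [15].

**Lemma 4.** *For every large integer $R$ there are a set $S$ of positive integers with $\#S\ge\sqrt R/(4\log_2R)$, and functions*

$$e_j(y,u,v)=\sum_{0\le\alpha,\beta<R}C^j_{\alpha\beta}\,\rho(y+\alpha u+\beta v),\qquad C^j_{\alpha\beta}\in\{0,\pm1\},\quad j\in S,$$

*with these properties:*

*(a) $e_j(y,iv,v)=0$ for all $y,v$ and all $i\in S\setminus\{j\}$.*

*(b) For every $\eta>0$ there is $v\in(0,\eta)$ such that $y\mapsto e_j(y,jv,v)$ is nonconstant on $(\xi-\eta,\xi+\eta)$.*

*Proof.* **Step 1: (projections)** Identify an array with the polynomial $C(X,Y)=\sum C_{\alpha\beta}X^\alpha Y^\beta$, and call $C(Y^j,Y)$ its $j$-th projection. Put $r=\lceil\sqrt{2R}\rceil$. If projections $1,\dots,r$ vanish, then $\prod_{j\le r}(X-Y^j)$ divides $C$. This product has degree at least $R$ in $Y$, so $C=0$.

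**Step 2: (a minimal set)** By Step 1, there is a minimal set $S\subset\{1,\dots,r\}$ whose projections distinguish all arrays with entries in $\{0,1\}$. A projection of such an array has at most $(r+1)R$ coefficients, each between $0$ and $R$. Therefore

$$R^2\le\#S\,(r+1)R\log_2(R+1),$$

which gives the bound on $\#S$. By minimality, for each $j\in S$ there are two arrays whose projections agree on $S\setminus\{j\}$ and differ at $j$. Let $C^j$ be their difference.

**Step 3: (conclusion)** We have $e_j(y,iv,v)=\sum_\gamma\lambda_\gamma\rho(y+\gamma v)$, where the $\lambda_\gamma$ are the coefficients of the $i$-th projection of $C^j$. This proves (a).

If (b) failed, the sum for $i=j$ would be a function of $v$ alone on $(\xi-\eta,\xi+\eta)\times(0,\eta)$. Lemma 1, with directions $(1,\gamma)$ and $(0,1)$, would make $\rho$ a polynomial near $\xi$. □

## B Fixing the depth

### B.1 The construction

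Fix an even number $n$, distinct tags $a_1,\dots,a_n\in\mathbb Z^k$ and a hidden layer $\ell_0$. Each layer $\ell_0\le\ell\le L-1$ contains $n$ *main neurons*. From now on $h^\ell$ denotes their outputs, defined by

$$h_i^\ell=\rho\big(a_i\cdot T^\ell+(B^\ell h^{\ell-1})_i\big).$$

The second term is absent for $\ell=\ell_0$. The data are the $n\times n$ matrices $B^{\ell_0+1},\dots,B^{L-1}$. Put $Y^\ell=\sum_i(-1)^ih_i^\ell$. The output is

$$F_B=Y^{L-1}+\sum_{\ell=\ell_0+1}^{L-2}\rho\big(\sigma^\ell+c_{L-2-\ell}(Y^\ell+\tau^\ell)\big).\tag{1}$$

The $\ell$-th summand carries $Y^\ell$ to the output through $O(1)$ additional neurons in each later layer. We omit $\tau^{L-2}$.

The scalars $\tau^\ell$, $\sigma^\ell$ and the coordinates of $T^\ell$ are the *controls*. Each is a bias in $\{0,1\}$ plus a signal. The levels of these signals are $\ell$, $L-2$ and $\ell-1$, respectively. Coordinates $2,\dots,k$ of $T^\ell$ have bias zero. A control is *off* when its signal vanishes.

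The *base value* of $T^\ell$ is $\bar\xi$, and that of $\sigma^\ell$ is $\xi$. The base value of $\tau^\ell$ is a boundary point of the zero set of $c_{L-2-\ell}$. This function vanishes at that point and is not constant near it.

We require the following condition.

> **(∗)** For each $\ell_0<\ell\le L-1$ there is a set of inputs, called *mode* $\ell$, on which those of $T^{\ell-1},T^\ell,\tau^\ell,\sigma^\ell$ that exist jointly take all values near their base values, while all other controls are off.

**Proposition 1.** *Under (∗), $F_B$ determines the matrices $B^\ell$ among all real matrices with zero row sums.*

*Proof.* Suppose $F_B=F_{\tilde B}$, and work in mode $\ell$. Write $s=T^{\ell-1}$, $t=T^\ell$, $\tau=\tau^\ell$ and $\sigma=\sigma^\ell$. Both outputs are functions of these variables, and they agree near the base values.

**Step 1: (earlier layers disappear)** A matrix with zero row sums annihilates a vector with equal coordinates. By induction, all main neurons in any one layer before $\ell-1$ have the same output. Consequently $h_j^{\ell-1}=\rho(a_j\cdot s)$, and

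$$Y^\ell=\sum_i(-1)^i\rho(a_i\cdot t+f_i(s)),\qquad f_i(s)=\sum_jB^\ell_{ij}\rho(a_j\cdot s).$$

We have $f_i(\bar\xi)=0$. Since $n$ is even, $Y^\ell=0$ at $s=t=\bar\xi$. The same holds for $\tilde f_i$ and $\tilde Y^\ell$.

**Step 2: (reading $Y^\ell$)** We claim that $Y^\ell-\tilde Y^\ell$ does not depend on $t$ near the base values. For $\ell=L-1$ this holds because no other term of (1) depends on $t$.

For $\ell\le L-2$, put $c=c_{L-2-\ell}$. Only the $\ell$-th summand of (1) depends on $\sigma$. Lemma 3(b), with the single tag $(1)$, gives

$$c(Y^\ell+\tau)=c(\tilde Y^\ell+\tau)$$

near the base values. For $\ell=L-2$ this already says $Y^\ell=\tilde Y^\ell$. For smaller $\ell$, the same conclusion follows from Lemma 2 with $g=c$ and $m=0$.

**Step 3: (reading the matrix)** By Step 2 and Lemma 3(b), $f_i=\tilde f_i$ near $\bar\xi$ for all $i$. Lemma 3(a) gives $B^\ell=\tilde B^\ell$. □

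### B.2 Uniqueness with thirteen inputs

*Proof of Theorem 2.* Take $\ell_0=2$ and tags $(1,\alpha,\beta)$ with $0\le\alpha,\beta<\lceil\sqrt W\rceil$. Each mode uses at most eight scalar controls. We arrange (∗) by letting the modes share their inputs.

**Step 1: (inputs)** Build $T^2$ from $x_1,x_2,x_3$ by (S1) and (S2). In all modes except mode 3, these inputs are set to zero.

Choose signs so that $u=\pm c_1(x_4)$ and $v=\pm c_1(x_5)$ cover $[0,\eta]$. Choose $y(x)=b+Kc_1(x)$ covering a neighborhood of $\xi$.

**Step 2: (modes)** Apply Lemma 4 with a constant $R$ for which $\#S\ge L$. Assign distinct $j_\ell\in S$ to the modes, and define the signals of level two

$$G_{\ell,r}=e_{j_\ell}(y(x_r),u,v)-e_{j_\ell}(y(0),u,v),\qquad 6\le r\le13.$$

In mode $\ell$, fix $x_4,x_5$ so that $u=j_\ell v$, with a small $v$ supplied by Lemma 4(b). Then $G_{\ell,r}$ is live as a function of $x_r$, and $G_{\ell',r}=0$ for $\ell'\ne\ell$.

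**Step 3: (controls)** All controls other than $T^2$ have level at least two. Assign a different $r$ to each such scalar control used in mode $\ell$. Raise $G_{\ell,r}$ to the required level by (S3), and scale it by (S2). A control used in two modes receives the sum of its two signals. This gives (∗).

**Step 4: (width)** The controls use a number of neurons independent of $W$. Multiplying them by the tags requires $O(\sqrt W)$ copies. There is thus room for $n=W-O(\sqrt W)$ main neurons, and we may take $n$ divisible by $2q$. Proposition 1 completes the proof. □

### B.3 Counting

*Proof of Theorem 1.* **Step 1: (upper bounds)** This step follows [1] and holds for every fixed $d\ge1$. A first-layer neuron computes one of at most $q^{d+1}$ functions. A preactivation in the second layer is determined by its bias and by how often each pair of such a function and a weight occurs. It therefore has $W^{O(1)}$ possibilities.

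This settles $L=2$. For $L\ge3$, specifying the $W$ preactivations of the second layer and all later parameters gives

$$\log\#\mathcal F_\rho\le(L-3)W^2\log q+O(W\log W).\tag{2}$$

**Step 2: (polynomials)** Suppose in this step that $\rho$ is a polynomial. We claim that for each layer there is a finite set of functions, independent of $W$, such that every preactivation is a sum of $W^{O(1)}$ of its members, with repetition allowed.

This is clear in the first layer. The property survives taking products of boundedly many factors, multiplying by a coefficient of $\rho$ or a letter of $Q$, and adding $O(W)$ terms. Hence it holds in every layer, including the output. There are only $W^{O(1)}$ such sums.

**Step 3: (depths two and three)** At depth two, the functions $j\rho(x_1)$ with $1\le j\le W$ are distinct.

At depth three, use three inputs to build a vector $T$ of level one that covers a neighborhood of $\bar\xi$. For $n=\Theta(W)$ there is room to compute the sum of any $n$ of the $n^2$ functions $\rho((1,\alpha,\beta)\cdot T)$ with $0\le\alpha,\beta<n$. By Lemma 3(a), this gives $\binom{n^2}{n}\ge n^n$ distinct functions.

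**Step 4: (depth at least four)** Take $\ell_0=L-2$ and tags $(1,i)$ with $1\le i\le n$. The sum in (1) is empty, and there are four scalar controls. Giving each its own input yields (∗). The width is $O(n)$, so we can take $n=\Theta(W)$ divisible by $2q$.

A row containing each letter equally often has sum zero. The number of such rows is the largest multinomial coefficient, so it is at least $q^n/(n+1)^q$. Proposition 1 gives $\log\#\mathcal F_\rho\in\Omega(W^2)$.

For $d\ge13$, use these rows in Theorem 2. We obtain

$$\log\#\mathcal F_\rho\ge(L-3)\,n\,\big(n\log q-q\log(n+1)\big),\qquad n=W-O(\sqrt W).$$

Together with (2), this proves the formula. □

## C Scaling the input dimension

*Proof of Theorem 3.* **Step 1: (upper bound)** Permute neurons to sort the rows of $(A_1,b_1)$, then those of $(A_2,b_2)$, and so on through the hidden layers. If there are $K\ge W$ possible rows, the number of sorted lists is

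$$\binom{K+W-1}{W}\le\frac{(2K)^W}{W!}.$$

Whenever $q^{d+1}\ge W$, it follows that $\#\mathcal F_\rho\le\#\mathcal N\cdot(2^W/W!)^{L-1}$.

**Step 2: (lower bound in (a))** Use Section B.1 with $\ell_0=1$ and tags in $\{1\}\times\{0,1\}^{\lceil\log_2W\rceil}$. Give every scalar control its own input; the coordinates of $T^1$ are inputs themselves. This uses at most $C(L)\log W$ inputs and $O(\log W)$ neurons per layer. Take $n=W-O(\log W)$ divisible by $2q$.

Let $x'$ consist of the remaining $d'=d-O(\log W)$ inputs. Add $B^1x'$ to the preactivations of the first main layer, with $B^1\in Q^{n\times d'}$ arbitrary. If $L\ge3$, include the summand $\ell=1$ in (1).

With $x'=0$, the proof of Proposition 1 recovers $B^2,\dots,B^{L-1}$. To recover $B^1$, apply Steps 2 and 3 of that proof with $\ell=1$, with $s=x'$ near $0$, and with $f_i(s)=(B^1s)_i$. Hence

$$\log\#\mathcal F_\rho\ge\big(nd'+(L-2)n^2\big)\log q-O(W\log W)=\log\#\mathcal N-O(W\log W).$$

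**Step 3: (the family for (b))** Drop the tags. Let $h^0=x'\in\mathbb R^n$ and $h^\ell=\rho(B^\ell h^{\ell-1})$, with each $B^\ell\in Q^{n\times n}$ invertible. Use the output (1), summed over $1\le\ell\le L-2$. Each $\tau^\ell$ and $\sigma^\ell$ is a live signal of its own input. We can take $n=W-O(1)$.

A subspace of dimension $i$ contains at most $q^i$ points of $Q^n$, since some $i$ coordinates determine its points [16]. The number of invertible matrices is therefore at least

$$\prod_{i=0}^{n-1}(q^n-q^i)\ge\tfrac12q^{n^2}.$$

The rows of such a matrix span a set of $n$ lines, and at most $n!\,q^n$ matrices give the same set. Keep one matrix for each set. To prove (b), it suffices to show that different lists of these matrices give different functions.

**Step 4: (injectivity)** Suppose two lists give the same function and first differ in layer $\ell$. Since $\rho$ is constant on no interval, it maps every open box, coordinate by coordinate, onto a set with nonempty interior. The matrices are invertible, so the range of the common vector $h=h^{\ell-1}$ has an interior point $h_0$.

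We claim that $Y^\ell-\tilde Y^\ell$ is constant for $h$ near $h_0$. The summands of (1) with index less than $\ell$ agree, which proves the claim when $\ell=L-1$.

Otherwise, put $c=c_{L-2-\ell}$ and work near interior values of the controls. Only the $\ell$-th summand depends on $\sigma^\ell$. Lemma 2 with $g=\rho$ and $m=1$ shows that $c(Y^\ell+\tau^\ell)-c(\tilde Y^\ell+\tau^\ell)$ is locally a constant $\kappa$. This is the claim if $\ell=L-2$. For smaller $\ell$, note that $c$ is a composition of continuous functions that are constant on no interval, so it has that property too. Lemma 2 with $g=c$ and $m=0$ proves the claim.

The two sets of lines differ, so some row of $B^\ell$ is parallel to no other row of $B^\ell$ and to no row of $\tilde B^\ell$. Group the terms of $Y^\ell-\tilde Y^\ell$ by direction and apply Lemma 1. It makes $\rho$ a polynomial on an interval, a contradiction. □

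## D Connectivity and classifiers

*Proof of Theorem 4.* **Step 1: (upper bound)** We use the standard encoding argument, as in [1]. Delete all neurons with no path of nonzero weights to the output. At most $M$ hidden neurons remain. The function is determined by at most $M$ letters and their positions in a graph on at most $M+d+1$ vertices. This takes $O(M\log M)$ bits.

**Step 2: (lower bound)** Use Section B.1 with $L=4$, $\ell_0=2$ and tags $(1,\alpha,\beta)$ with $0\le\alpha,\beta<\lceil\sqrt n\rceil$. Give each of the six scalar controls its own input. Outside $B^3$ there are $O(n^{3/2})$ nonzero parameters. Choose an even $n=\Theta(M^{2/3})$ so that they number at most $M/2$.

Put $r=\lfloor M/(4n)\rfloor$. Let each row of $B^3$ have $r$ entries $+1$, $r$ entries $-1$ and zeros elsewhere. The connectivity is at most $M$. By Proposition 1, the number of functions is at least

$$\binom n{2r}^n\ge\Big(\frac n{2r}\Big)^{2rn}=e^{\Omega(M\log M)}.\qquad\square$$

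*Proof of Theorem 5.* The VC dimension is at most $\log_2\#\mathcal F_\rho$, so the upper bounds follow from Theorem 1. For the lower bound it suffices to treat $L=5$, since (S3) lets us raise all initial signals by $L-5$ levels.

Call a finite family of signals $(z_j)$ a *selector* if there is $\eta>0$ with this property: for each $j$ and $\lambda\in[0,\eta]$, some input gives $z_j=\lambda$ and makes all other members zero.

**Step 1: (small selectors)** Apply Lemma 4 with $R=\lfloor\sqrt W/4\rfloor$, building $y,u,v$ from three inputs as in Section B.2. On the set $u=jv$, all $e_i$ with $i\ne j$ vanish. The function $e_j$ vanishes at $u=v=0$ by Lemma 4(a), and is not identically zero on that set by Lemma 4(b). By the intermediate value theorem, the $e_j$ form a selector after suitable changes of sign.

For large $W$ it has at least $n_0=\lfloor(W/100)^{1/5}\rfloor$ members; keep exactly that many. Build ten such selectors on disjoint inputs. They use 30 inputs, $O(R)$ neurons in layer one and $10R^2$ in layer two.

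**Step 2: (large selectors)** Take five of these selectors $z^1,\dots,z^5$. From a new input, build a control $y'$ of level two that covers a neighborhood of $\xi$. For $J=(j_1,\dots,j_5)$, put

$$\psi_J=\Delta_{z^1_{j_1}}\cdots\Delta_{z^5_{j_5}}\rho(y').$$

This is a signed sum of 32 neurons. When the five selectors pick the indices in $J$, all with value $\lambda$, we have $\psi_J=\Delta_\lambda^5\rho(y')$, and every other $\psi_{J'}$ vanishes. This value is zero at $\lambda=0$, and by Fréchet's criterion it is not always zero.

Up to sign, we obtain a selector $(\psi_j)$ with $n=n_0^5=\Theta(W)$ members. The other five selectors and another input give a second one, $(\chi_i)$. Together they use $64n$ neurons of layer three.

**Step 3: (shattering)** From the last input, build a control $y''$ of level three that covers a neighborhood of $\xi$. For $B\in\{0,1\}^{n\times n}$, put

$$f_i=\sum_jB_{ij}\psi_j,\qquad F_B=\sum_i\Delta_{\chi_i}\Delta_{f_i}\rho(y'').$$

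This uses $4n$ neurons of layer four. Choose a small $\lambda>0$ and a value of $y''$ with $\gamma=\Delta_\lambda^2\rho(y'')\ne0$. Let $p_{ij}$ be an input with this value of $y''$ at which the two large selectors pick $\chi_i=\psi_j=\lambda$. Then $F_B(p_{ij})=\gamma B_{ij}$. After changing the sign of the output if necessary, the $n^2$ points $p_{ij}$ are shattered. □

## E One input

*Proof of Theorem 6(a).* **Step 1: (the activation)** We construct a Cantor set in $[1/8,1/4]$. Generation $r$ consists of $2^r$ disjoint closed intervals, two inside each interval of the previous generation. Choose their centers so that, together with $1$, they are linearly independent over the rationals.

Put $W_r=2^{r^2}$. The numbers $(\theta-l)/k$ are distinct as $\theta$ ranges over the centers and $k,l$ over the integers with $0<|k|\le W_r$ and $|l|\le W_r+1$. Make the intervals $I$ of generation $r$ so short that all the corresponding intervals $(I-l)/k$ are disjoint.

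Let $\rho$ be the distribution function of the measure that gives mass $2^{-r}$ to each interval of generation $r$. It is continuous. Outside these intervals it is locally constant, with values in $2^{-r}\mathbb Z$.

**Step 2: (the first two layers)** Let $W=W_r$. The six functions $\rho(\pm x+b)$ with $b\in Q$ vary on disjoint intervals, and the network is locally constant elsewhere. It suffices to describe the network on one of these intervals. There it is a function of $u=\rho(\pm x+b)\in[0,1]$.

Every second-layer neuron has the form $\rho(ku+l)$ with integers $|k|\le W$ and $|l|\le W+1$. Record these pairs and the output at $u=0$, which is an integer. This takes $O(W\log W)$ bits.

Let the distinct pairs with $k\ne0$ have multiplicities $m_j$, so $\sum_jm_j\le W$. Each pair gives $2^r$ intervals $(I-l)/k$. All of them are disjoint, and the network is locally constant outside them.

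**Step 3: (the third layer)** On an interval belonging to pair $j$, only $v=\rho(ku+l)$ varies in the second layer. Each third-layer neuron is therefore $\rho(k'v+l')$, with an integer $|k'|\le m_j$ and $l'\in2^{-r}\mathbb Z$. If $|l'|>m_j+1$, it is identically $0$ or $1$. There are $K_j=O(2^rm_j^2)$ other possibilities.

The output is an integer combination of these functions and $1$, with absolute coefficients summing to at most $W+1$. The number of bits needed to describe it is

$$O(\min(K_j,W)\log W)\le O(\sqrt{K_jW}\log W).$$

Summing over all intervals gives $O(2^{3r/2}W^{3/2}\log W)=W^{3/2+o(1)}$. □

*Proof of Theorem 6(b).* The upper bound is (2). For the lower bound we may take $d=1$.

Let $\theta\in Q$ be the given point, and put $\varphi(y)=\rho(\theta+y)-\rho(\theta)$. A neuron with activation $\varphi$ is the difference of two $\rho$-neurons with bias $\theta$. It suffices to construct $2^{n^2}$ networks with activation $\varphi$, width $O(n)$, no biases and different Taylor series at zero.

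We work with formal series. The order of a series is the smallest degree of a nonzero term. Write $\varphi=\sum_r\varphi_ry^r$, let $p\ge1$ be its order, and let $k$ be the smallest $r\ge2$ with $\varphi_r\ne0$. Let $n$ be large, and let $m$ be the smallest index greater than $n^{2/5}$ with $\varphi_m\ne0$.

**Step 1: (a family in eight variables)** Choose distinct tags $a_1,\dots,a_n\in\{1\}\times\{0,\dots,\lceil n^{1/3}\rceil\}^3$. For $r\ge3\lceil n^{1/3}\rceil$, the forms $(a_i\cdot s)^r$ are linearly independent. Indeed, a relation among them gives a relation among the values at the tags of all polynomials of degree at most $r$. A product of three Lagrange polynomials isolates any one tag. In particular, independence holds for $r=m-1$ and $r=m$.

For $s,t\in\mathbb R^4$ and $B\in\{0,1\}^{n\times n}$, put

$$f_i(s)=\sum_jB_{ij}\varphi(a_j\cdot s),\qquad F_B(s,t)=\sum_i\varphi\big(a_i\cdot\varphi(t)+f_i(s)\big).$$

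Let $B\ne\tilde B$. Some $f_i-\tilde f_i$ has a nonzero part of degree $m$. Let $\mu\le m$ be the smallest order among these differences, and let $g_i$ be their parts of degree $\mu$. The part of $F_B-F_{\tilde B}$ of degree $\mu$ in $s$ is

$$\sum_i\varphi'(a_i\cdot z)\,g_i(s),\qquad z=\varphi(t).$$

As a series in $z$, it has a nonzero part of degree $m-1$. Substituting $z=\varphi(t)$ multiplies its order in these variables by $p$. Thus $F_B-F_{\tilde B}$ is nonzero and has order at most $D=(p+1)m$.

**Step 2: (series of large order)** We use the pigeonhole argument familiar from the Prouhet–Tarry–Escott problem. The power sums of a subset of $\{1,\dots,n\}$, with exponents up to $n^{2/5}$, jointly take at most $e^{O(n^{4/5}\log n)}<2^n$ values. Hence there is a nonzero $w\in\{0,\pm1\}^n$ with $\sum_jw_jj^r=0$ for $1\le r\le n^{2/5}$.

These sums are nonzero for all large $r$. The series $\psi(y)=\sum_jw_j\varphi(jy)$ therefore has finite order $\nu\ge m$. The composition $\Psi=\psi\circ\varphi$ is computed by two layers of $n$ neurons with weights in $\{0,\pm1\}$.

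For $0\le j\le8$, let $E_j$ be the composition of $2j$ copies of $\Psi$ and $32-4j$ copies of $\varphi$. It uses 32 layers and has order

$$o_j=p^{32}\lambda^j,\qquad\lambda=(\nu/p)^2.$$

Since $\nu\ge m>n^{2/5}$, we have $\lambda>kD$ for large $n$.

**Step 3: (reduction to one variable)** We adapt Kronecker substitution to power series. With one more layer, compute

$$Z_j=\varphi(E_j+E_8)-\varphi(E_j)-\varphi(E_8),\qquad0\le j\le7.$$

In the expansion of $Z_j$, the unique term of smallest order is $k\varphi_kE_j^{k-1}E_8$. A monomial $Z^\gamma=\prod_jZ_j^{\gamma_j}$ therefore has order

$$|\gamma|\,o_8+(k-1)\sum_{j=0}^7\gamma_jo_j.$$

If $|\gamma|\le D$, the second term is smaller than $o_8$. It also determines $\gamma$, because $\lambda>D+1$.

Substitute $(s,t)=(Z_0,\dots,Z_7)$ in $F_B-F_{\tilde B}$. The monomials of smallest degree acquire distinct orders, all below the orders of the monomials of higher degree. The resulting series is therefore nonzero.

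**Step 4: (conclusion)** Computing $F_B$ takes two more hidden layers, and the tags require $O(n^{1/3})$ copies of boundedly many neurons. We have 35 hidden layers of width $O(n)$, which proves the claim for $L=36$. For larger $L$, first apply $\varphi$ to the input $L-36$ times. Substituting a nonzero series without constant term keeps distinct series distinct. □
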